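# An $O(\kappa)$-Approximation for Distribution Trees with $\kappa$ Stocking Echelons and Subadditive Order and Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncapacitated single-product lot sizing in a distribution tree under deterministic dynamic demand. Order, holding and backlog costs are arbitrary non-decreasing subadditive functions of quantity, and each facility's order cost is time-invariant. We give a deterministic polynomial-time $O(\kappa)$-approximation, where $\kappa$ is the largest number of facilities on a root-to-leaf path that can carry inventory or backlog. The ratio does not otherwise depend on the tree, the horizon or the cost functions. In particular, the *one-warehouse multi-retailer* (OWMR) problem has a constant-factor approximation when both order and holding costs are subadditive, and so does any tree of cross-docks that feeds stocking retailers. We also show that the OWMR problem with fixed batch costs and linear holding costs is APX-hard. Finally, we answer a question of Hu, Yu, Toriello and Dessouky: their long-haul subproblem is NP-hard with two items when the number of cost slopes is part of the input.

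## 1 Introduction

In a *distribution tree*, a product enters from an external supplier and moves through warehouses and cross-docks toward the facilities where demand occurs. Every facility orders from its parent. The planner knows the demands over $T$ periods and minimizes the total cost of shipping and storage. The two-echelon case is the OWMR problem.

Economies of scale affect both kinds of cost. Carriers charge by the truck or discount large shipments, and storage is rented by the bay or the container. Such tariffs are *subadditive*: handling two quantities together costs no more than handling them apart. They couple the retailers more tightly than setup costs do, since the unit cost of one retailer's goods depends on the volume that shares each truck and each warehouse with them.

We ask what determines the approximation ratio under these costs. The known bounds grow with the horizon or with the number of price breaks, even for two echelons. We show that it suffices to bound the number of places along a route where goods can be stored.

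### 1.1 Literature Review

The OWMR problem with fixed order costs is NP-hard (Arkin et al. 1989). Levi et al. (2008) give a 1.8-approximation by *linear programming* (LP) rounding. Stauffer et al. (2011) obtain a 2-approximation by recombining single-facility solutions. Gayon et al. (2016, 2017) extend that method to backlogs, fixed batch costs, certain nonlinear holding costs, and warehouse order costs that are sandwiched between affine functions.

For richer tariffs, Shen et al. (2009) prove logarithmic guarantees. Magnanti and Stratila (2012) treat joint replenishment with concave item order costs and a fixed joint cost. Chan et al. (2002) show that time-varying retailer order costs make the problem as hard as set cover, which is why we keep order costs time-invariant.

The closest work, and our starting point, is Hu et al. (2020). They approximate the OWMR problem within $K+3$ for concave batch costs with $K$ positive slopes, and within $O(\log T)$ for general concave batch or subadditive costs. Their guarantees presuppose solutions to a warehouse subproblem, the *long-haul problem* (LHP), and to the retailer subproblems. They leave open the complexity of LHP when holding rates differ among retailers.

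Deeper systems have been studied mainly with quantity-independent order costs. Constant factors are known for assembly systems (Levi et al. 2006), multi-level aggregation (Becchetti et al. 2009; see also Bienkowski et al. 2015) and tree joint replenishment (Cheung et al. 2016). For submodular joint costs, Bosman and Olver (2020) obtain a doubly logarithmic ratio, and Levi et al. (2026) obtain $O(k)$ for $k$ item categories. In these last two papers an order's cost depends on the set of items ordered, and no stock is held upstream.

### 1.2 Our Contribution

Let $D$ be the number of echelons and $\kappa$ the number of stocking echelons, as defined in §2. Table 1 summarizes the results.

| Paper | System | Order costs | Storage costs | Ratio |
|---|---|---|---|---|
| Levi et al. (2008) | OWMR | Fixed | Linear in quantity | $1.8$ |
| Hu et al. (2020), given subproblem solutions | OWMR | Concave batch, $K$ slopes | Linear | $K+3$ |
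| Hu et al. (2020), given subproblem solutions | OWMR | Subadditive | Subadditive | $4\lceil\log T\rceil$ |
| Theorem 5.1 | Any tree | Subadditive | Subadditive, with backlogs | $768D$ |
| Theorem 6.3 | Any tree | Subadditive | Subadditive, with backlogs | $O(\kappa)$ |

Table 1: Approximation guarantees. In our results, order costs are time-invariant and storage costs may vary by period.

The main result is Theorem 6.3. It needs no subproblem oracle and no ordering of the facilities' holding costs. Its case $\kappa=1$ already includes offline multi-level aggregation on trees of any depth, with an arbitrary subadditive volume cost on every link. Our constants are large, and we have not optimized them.

The proof has two parts. First, we confine each demand to a time window that widens, in LP quantiles, at each stocking facility. Storage is then needed only where the LP already pays for it. Second, we pass through any number of cross-docks without widening the window, by repeatedly halving a fractional solution.

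Several ingredients are borrowed. Extreme flows for concave costs go back to Zangwill (1968). Geometrically spaced cost modes and their LP are standard in buy-at-bulk network design (Garg et al. 2001), and we filter as in Lin and Vitter (1992). Inserting orders to reconcile echelons follows Stauffer et al. (2011) and Hu et al. (2020). Repeated halving with repair is the quasi-uniform sampling of Varadarajan (2010) and Chan et al. (2012). To our knowledge, the widening windows and the repair rule, whose cost is independent of depth, are new.

We define the model in §2 and its relaxation in §3. The rounding framework is in §4, and §5 and §6 derive the two guarantees from it. We specialize to linear holding costs in §7, prove the hardness results in §8, and conclude in §9.

## 2 Formulation

The facilities form a rooted tree. We write $\pi(v)$ for the parent of $v$, and the parent of the root is the supplier. A *root path* runs from the root to some facility. Facility $v$ has rational demand $d_v^t\ge0$ in period $t\in\{1,\dots,T\}$.

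The time-expanded network has a node $(v,t)$ for each facility and period. A single source $o$ represents the supplier in all periods. There are two kinds of arcs.

- The *order arc* $[v,t]$ goes from $(\pi(v),t)$ to $(v,t)$. It exists in every period, and its cost function $C_v$ does not depend on $t$.
- The *storage arcs* are any given subset of the holding arcs $(v,t)\to(v,t+1)$ and the backlog arcs $(v,t+1)\to(v,t)$. Each has its own cost function.

The cost function $f_a:\mathbb R_+\to\mathbb R_+$ of every arc $a$ is non-decreasing and subadditive, with $f_a(0)=0$. We access it through an oracle that returns rational values. A *plan* is a feasible solution of

$$
\min\ \sum_a f_a(q_a)\quad\text{s.t.}\quad \sum_{a\text{ enters }(v,t)}q_a-\sum_{a\text{ leaves }(v,t)}q_a=d_v^t\quad\forall v,t,\qquad q\ge0. \tag{1}
$$

Let $Z^*$ be the optimal value.

A facility is *stocking* if it has a storage arc, and is a *cross-dock* otherwise. Let $D$ be the largest number of facilities on a root path. Let $\kappa$ be the largest number of stocking facilities on a root path, or $1$ if there are none. The OWMR model of Hu et al. (2020) is a star with all holding arcs and no backlog arcs, so $D=\kappa=2$. Their concave batch costs are subadditive.

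We index the positive demands by $j$, with sizes $d_j$. Let $d_{\min}$ be the smallest size and $d_{\rm tot}$ the sum of the sizes.

## 3 A Linear Programming Relaxation

We first replace each cost function by a short list of *modes*, each consisting of a fixed charge and a unit rate.

**Lemma 3.1.** *For each cost function $f\not\equiv0$, we can compute in polynomial time modes $(\rho_k,\eta_k)$, $k=1,\dots,K$, such that:*

*i) all $\rho_k$ and $\eta_k$ are integer powers of two, with $\rho_k$ strictly increasing and $\eta_k$ strictly decreasing;*

*ii) $f(q)\le\rho_k+\eta_kq$ for all $k$ and all $q\ge0$;*

*iii) $\min_k(\rho_k+\eta_kq)\le6f(q)$ for $d_{\min}\le q\le d_{\rm tot}$.*

*Proof.* Subadditivity and monotonicity give

$$
f(q)\le\lceil q/Q\rceil f(Q)\le f(Q)(1+q/Q)\qquad\forall Q>0. \tag{2}
$$

In particular, $f(Q)>0$ for all $Q>0$. For each $Q=2^id_{\min}\le d_{\rm tot}$ with $i\ge0$, round both entries of $(f(Q),f(Q)/Q)$ up to powers of two. Remove duplicate and dominated pairs. Parts i) and ii) follow. For iii), choose $Q\le q<2Q$. The corresponding pair costs at most $2f(Q)(1+q/Q)\le6f(q)$. $\square$

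The zero function receives the single mode $(0,0)$. In all cases,

$$
\textstyle\sum_{k'\le k}\rho_{k'}\le2\rho_k. \tag{3}
$$

All order arcs of a facility $u$ share the same modes $(\rho_{u,k},\eta_{u,k})$. We let mode $0$ mean "closed", with $\rho_{u,0}=0$ and $\eta_{u,0}=\infty$.

**Lemma 3.2.** *For every plan, there is a plan of at most twice its cost whose support is an arborescence rooted at $o$.*

*Proof.* Set $\hat f_a(0)=0$ and $\hat f_a(q)=\inf_{Q>0}f_a(Q)(1+q/Q)$ for $q>0$. This function is concave and non-decreasing, and (2) gives $f_a\le\hat f_a\le2f_a$. A plan is a convex combination of extreme flows plus a non-negative circulation. Hence some extreme flow has no larger $\hat f$-cost. Its support contains no undirected cycle, and all flow starts at $o$, so the support is an arborescence. $\square$

Our relaxation is

$$
\begin{aligned}
\min\quad&\sum_{a,k}\rho_{a,k}y_{a,k}+\sum_jd_j\sum_{a,k}\eta_{a,k}x^j_{a,k}\\
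\text{s.t.}\quad&\Big(\sum_kx^j_{a,k}\Big)_a\text{ is a unit flow from $o$ to the node of demand $j$},&&\forall j,\\
&0\le x^j_{a,k}\le y_{a,k},&&\forall j,a,k.
\end{aligned}\tag{4}
$$

**Proposition 3.3.** *The optimal value of (4) is at most $12Z^*$.*

*Proof.* In an arborescence plan, each demand follows one path, so every positive arc flow lies in $[d_{\min},d_{\rm tot}]$. Give each used arc its best mode, and apply Lemmas 3.1 and 3.2. $\square$

Fix an optimal solution $(x,y)$, and define

$$
Y_{a,k}=\sum_{k'\ge k}y_{a,k'},\qquad \ell_{j,a}=\sum_k\eta_{a,k}x^j_{a,k},\qquad \Lambda=\sum_jd_j\sum_a\ell_{j,a}.
$$

Let $\Phi_{\rm ord}$ and $\Phi_{\rm st}$ be the fixed charges that the LP pays on order arcs and storage arcs. Then $\Phi_{\rm ord}+\Phi_{\rm st}+\Lambda\le12Z^*$. By (3),

$$
\sum_k\rho_{a,k}Y_{a,k}\le2\sum_k\rho_{a,k}y_{a,k}. \tag{5}
$$

## 4 Approximation Framework

Our algorithms open some modes on some arcs. Let $P_v(t)$ be the shortest distance from $o$ to $(v,t)$ through open modes, with the unit rates as lengths. For the supplier, $P\equiv0$. Write $P_v[a,b]=\min_{a\le t\le b}P_v(t)$.

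We route each demand along a shortest path. By Lemma 3.1 ii) and subadditivity, this plan costs at most the opened fixed charges plus $\sum_{v,t:\,d_v^t>0}d_v^tP_v(t)$.

### 4.1 Stages and Guides

Partition the tree into subtrees, called *stages*, so that no stocking facility has a child in its own stage. Let $n$ be the largest number of stages that a root path meets, and set

$$
\delta=\frac1{4n}.
$$

Consider a demand $j$ at facility $w$. The stages cut the root path to $w$ into *segments* $\sigma_1,\dots,\sigma_r$, with $r\le n$.

The order arcs of a facility $u$ are the only arcs entering its subtree, and no arc leaves that subtree. Thus $j$ sends one unit through these arcs if $u$ is on the path, and nothing otherwise. For $u$ on the path, this unit defines a probability distribution over periods.

Every facility of $\sigma_i$ except the last is a cross-dock different from $w$. By flow conservation, all facilities of $\sigma_i$ therefore have the same distribution, which we call $\mu_{j,i}$. Let $L_{j,i}$ be the sum of $\ell_{j,a}$ over the order arcs of $\sigma_i$.

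A *guide* $g$ assigns a mode $g_u(t)$, possibly $0$, to every facility $u$ and period $t$. Its *weight* is $W(g)=\sum_{u,t}\rho_{u,g_u(t)}$. It has *stretch* $\gamma$ if, for all $j$ and $i$, every interval $J$ of periods with $\mu_{j,i}(J)\ge\delta$ contains a period $t$ with

$$
\sum_{u\in\sigma_i}\eta_{u,g_u(t)}\le\gamma L_{j,i}/\delta. \tag{6}
$$

A guide ignores whether goods are available in the periods it names. Algorithm 1 turns it into a plan.

**Algorithm 1: Rounding with a guide $g$**

1. On each storage arc $a$, open the largest mode $k$ with $Y_{a,k}\ge\delta/2$, if there is one.
2. Process the facilities from the root down. For facility $u$ and each mode $k\ge1$, let $B_{u,k}=\{t:g_u(t)\ge k\}$.
   - (a) Open mode $k$ on $[u,t]$ for every $t\in B_{u,k}$.
   - (b) For every two consecutive elements $t<t'$ of $B_{u,k}$, open mode $k$ on $[u,s]$, where $s\in[t,t']$ minimizes $P_{\pi(u)}(s)$.
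3. Route each demand along a shortest path.

Paths to a facility use only its own arcs and those of its ancestors. So $P_{\pi(u)}$ is final when $u$ is processed.

### 4.2 Analysis

**Lemma 4.1.** *Algorithm 1 opens fixed charges totaling at most $4W(g)+2\Phi_{\rm st}/\delta$. Moreover:*

*i) if $j$ sends at least $\delta$ units through a storage arc $a$, then $a$ has an open mode of rate at most $2\ell_{j,a}/\delta$;*

*ii) if $a\le b$ are periods in $B_{u,k}$, then $P_u[a,b]\le P_{\pi(u)}[a,b]+\eta_{u,k}$.*

*Proof.* The mode opened on a storage arc $a$ costs

$$
\rho_{a,k}\le\frac2\delta\rho_{a,k}Y_{a,k}\le\frac2\delta\sum_{k'}\rho_{a,k'}y_{a,k'}.
$$

Step 2 costs at most $2\sum_{u,k}\rho_{u,k}|B_{u,k}|$, which is at most $4W(g)$ by (3).

For i), we have $Y_{a,1}\ge\delta$, so some mode $k$ is opened. The modes above $k$ carry less than $\delta/2$ of $j$'s flow. Hence at least $\delta/2$ units pay a rate of $\eta_{a,k}$ or more.

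For ii), the case $a=b$ follows from step 2(a). Otherwise $[a,b]$ is a union of intervals considered in step 2(b), and one of them contains a minimizer of $P_{\pi(u)}$ over $[a,b]$. $\square$

**Proposition 4.2.** *Given a guide $g$ of stretch $\gamma\ge1$, Algorithm 1 returns a plan of cost at most*

$$
4W(g)+\frac2\delta\Phi_{\rm st}+\frac{2\gamma}\delta\Lambda.
$$

*Proof.* Fix a demand $j$ at $(w,t^*)$. By Lemma 4.1, it suffices to prove

$$
P_w(t^*)\le\frac{2\gamma}\delta\sum_a\ell_{j,a}.
$$

Let $G_i$ be the cumulative distribution function of $\mu_{j,i}$, and let $Q_i(\xi)=\min\{t:G_i(t)\ge\xi\}$. Set

$$
\alpha_i=\tfrac12-(2i-1)\delta,\qquad i=1,\dots,r.
$$

Then $\delta\le\alpha_i\le\frac12-\delta$ and $\alpha_{i+1}=\alpha_i-2\delta$.

*Windows.* An interval $[Q_i(\xi),Q_i(\xi+\delta)]$ has $\mu_{j,i}$-mass at least $\delta$. We can therefore choose periods

$$
a_i\in[Q_i(\alpha_i),\,Q_i(\alpha_i+\delta)],\qquad b_i\in[Q_i(1-\alpha_i-\delta),\,Q_i(1-\alpha_i)]
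$$

that both satisfy (6). Note that $a_i\le Q_i(\frac12)\le b_i$. Put $a_{r+1}=b_{r+1}=t^*$, and let $G_{r+1}$ be the distribution function of the point mass at $t^*$. Let $u_i$ be the last facility of $\sigma_i$, and let $u_0$ be the supplier.

*Crossing a segment.* For each $u\in\sigma_i$, apply Lemma 4.1 ii) with $k=\min\{g_u(a_i),g_u(b_i)\}$. Its rate is at most the sum of the two rates, so (6) gives

$$
P_{u_i}[a_i,b_i]\le P_{u_{i-1}}[a_i,b_i]+2\gamma L_{j,i}/\delta. \tag{7}
$$

*Moving to the next window.* Sum the conservation equations of $j$ over $(u_i,1),\dots,(u_i,\tau)$. This shows that the net flow of $j$ at $u_i$ from period $\tau$ to period $\tau+1$ equals $G_i(\tau)-G_{i+1}(\tau)$.

- If $a_i\le\tau<a_{i+1}$, then $G_i(\tau)\ge\alpha_i$ and $G_{i+1}(\tau)\le\alpha_i-\delta$. The holding arc from $\tau$ to $\tau+1$ therefore exists and carries at least $\delta$ units of $j$.
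- If $b_{i+1}\le\tau<b_i$, then $G_i(\tau)\le1-\alpha_i$ and $G_{i+1}(\tau)\ge1-\alpha_i+\delta$. The backlog arc from $\tau+1$ to $\tau$ therefore exists and carries at least $\delta$ units of $j$.

Both statements hold for $i=r$ as well, because $\alpha_r\ge\delta$.

From any period in $[a_i,b_i]$, we can reach the nearest period of $[a_{i+1},b_{i+1}]$ using only these arcs. By Lemma 4.1 i),

$$
P_{u_i}[a_{i+1},b_{i+1}]\le P_{u_i}[a_i,b_i]+\frac2\delta\sum_{e\text{ storage arc of }u_i}\ell_{j,e}. \tag{8}
$$

Chain (7) and (8) for $i=1,\dots,r$, starting from $P_{u_0}\equiv0$. Each arc is charged at most once, which proves the claim. $\square$

## 5 Approximation for a Bounded Number of Echelons

If every facility is its own stage, a good guide is easy to find.

**Theorem 5.1.** *Problem (1) has a deterministic polynomial-time $768D$-approximation.*

*Proof.* Use singleton stages, so $1/\delta=4D$. For each $u$ and $k$, mark the periods $t$ in which $\sum_{s\le t}Y_{[u,s],k}$ first reaches a new positive multiple of $\delta/2$. Let $g_u(t)$ be the largest $k$ for which $t$ is marked, or $0$ if there is none. By (5),

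$$
W(g)\le\frac2\delta\sum_{u,t,k}\rho_{u,k}Y_{[u,t],k}\le\frac4\delta\Phi_{\rm ord}.
$$

Suppose $\sigma_i=\{u\}$ and $\mu_{j,i}(J)\ge\delta$. By Markov's inequality, at most $\delta/2$ of $j$'s flow into $u$ uses rates above $2L_{j,i}/\delta$. Let $k$ be the smallest mode whose rate is at most this threshold. Then $\sum_{t\in J}Y_{[u,t],k}\ge\delta/2$, so $J$ contains a period marked for $k$. Thus $g$ has stretch $2$.

Propositions 3.3 and 4.2 now bound the cost by

$$
\frac{16}\delta(\Phi_{\rm ord}+\Phi_{\rm st}+\Lambda)\le768D\,Z^*.\qquad\square
$$

**Corollary 5.2.** *The OWMR problem with time-invariant non-decreasing subadditive order costs and non-decreasing subadditive holding costs has a polynomial-time constant-factor approximation, with or without subadditive backlog costs.*

## 6 Approximation for Trees of Any Depth

We now form stages by cutting only the edges from stocking facilities to their children. Then $n\le\kappa+1$, but a stage may be arbitrarily deep. Condition (6) asks for one period that is cheap along an entire segment, so we can no longer mark each facility separately.

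### 6.1 Columns and Prices

Fix a stage $S$ and let $M=4T/\delta$. A *column* is a pair $c=(t,i)$ with $1\le t\le T$ and $1\le i\le M$. We order the columns lexicographically and call a set of consecutive columns a *run*.

An *assignment* $g$ gives a mode $g_u(c)$ to each $u\in S$ and each column $c$. Its weight is $W(g)=\sum_{u,c}\rho_{u,g_u(c)}$.

We measure the price of a column with upward rounding. For a mode with rate $\eta=\eta_{u,k}\in(0,\infty)$, define

$$
\varphi_{u,k}(p)=\eta\,(\lceil p/\eta\rceil+1).
$$

A mode of rate zero has $\varphi_{u,k}(p)=p$. We also set $\varphi_{u,0}\equiv\infty$ and $\varphi_{u,k}(\infty)=\infty$. Then

$$
p+\eta_{u,k}\le\varphi_{u,k}(p)\le p+2\eta_{u,k}. \tag{9}
$$

The function $\varphi_{u,k}(p)$ is non-decreasing in $p$. It is non-increasing in $k$, by (9) and the fact that consecutive rates differ by a factor of at least two.

The *price* of column $c$ at $u$ is

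$$
p_u(c)=\varphi_{u,g_u(c)}\big(p_{\pi(u)}(c)\big),
$$

where all prices at the parent of the top facility of $S$ are taken to be zero. By (9), $p_u(c)$ is between one and two times the sum of the column's rates from the top of $S$ to $u$.

In the *initial assignment*, $g_u(t,i)$ is the largest $k$ with $Y_{[u,t],k}\ge i/M$, or $0$ if there is none.

**Lemma 6.1.** *The initial assignments of all stages have total weight at most $2M\Phi_{\rm ord}$. Suppose a segment $\sigma_i$ of demand $j$ lies in $S$ and ends at $v$, and $J$ is an interval with $\mu_{j,i}(J)\ge\delta$. Then at least $T$ columns with period in $J$ have $p_v(c)\le4L_{j,i}/\delta$.*

*Proof.* At most $MY_{[u,t],k}$ columns of period $t$ receive mode $k$ at $u$. The weight bound follows from (5).

For $u\in\sigma_i$ and $0<\theta\le\mu_{j,i}(t)$, let $e_u(t,\theta)=\eta_{u,k}$, where $k$ is the largest mode with $\sum_{k'\ge k}x^j_{[u,t],k'}\ge\theta$. Put $e=\sum_{u\in\sigma_i}e_u$. The function $e(t,\theta)$ is non-decreasing in $\theta$, and

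$$
\sum_t\int_0^{\mu_{j,i}(t)}e(t,\theta)\,d\theta=L_{j,i}.
$$

Call $(t,\theta)$ *cheap* if $e(t,\theta)\le2L_{j,i}/\delta$. For each $t$, the cheap values of $\theta$ form an initial interval, of length $\theta_t$ say. Markov's inequality gives $\sum_{t\in J}\theta_t\ge\delta/2$. The number of columns $(t,i')$ with $t\in J$ and $(t,i'/M)$ cheap is therefore at least

$$
\sum_{t\in J}(M\theta_t-1)\ge M\delta/2-T=T.
$$

Since $x^j\le y$, such a column has rate at most $e_u(t,i'/M)$ at every $u\in\sigma_i$. Now apply (9). $\square$

### 6.2 Halving

The next lemma roughly halves both the weight and the number of cheap columns. Prices do not increase, and the loss does not depend on the depth of $S$.

**Lemma 6.2.** *Let $m>2^{12}$ be an integer, and let $m'=\lceil m/2-m^{2/3}\rceil$. From any assignment $g$, we can compute in deterministic polynomial time an assignment $g'$, with prices $p'$, such that*

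$$
\frac{W(g')}{m'}\le\exp(4m^{-1/3})\,\frac{W(g)}m
$$

*and the following holds for all $u\in S$:*

$(*)$ *for every run $I$ and finite $b$, if at least $m$ columns of $I$ have $p_u\le b$, then at least $m'$ columns of $I$ have $p'_u\le b$.*

*Proof.* **Tests.** A *test* at $u$ is a set $R$ of $m$ columns with $b(R):=\max_{c\in R}p_u(c)<\infty$ that are consecutive in the ordered list $\{c:p_u(c)\le b(R)\}$.

If a run contains $m$ columns with $p_u\le b$, then the first $m$ of them form a test with $b(R)\le b$. So it suffices to provide, for every test $R$, at least $m'$ columns with $p'_u\le b(R)$ in the smallest run containing $R$.

For a test $R$, let $c^*\in R$ maximize $p_{\pi(u)}$ over $R$, and let $p^*=p_{\pi(u)}(c^*)$. Let $k(R)$ be the smallest $k$ with $\varphi_{u,k}(p^*)\le b(R)$. The mode $g_u(c^*)$ satisfies this inequality, so

$$
1\le k(R)\le g_u(c^*). \tag{10}
$$

**Construction.** Keep each column independently with probability $1/2$. A kept column retains its modes at all facilities, and every other column has all its modes set to $0$. A test *fails* if fewer than $m'$ of its columns are kept.

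We now process $S$ from the top down and establish $(*)$ by induction, only ever raising modes. Property $(*)$ holds trivially above the top of $S$, where all prices are zero. Suppose it holds at $\pi(u)$, and let $R$ be a test at $u$.

- If $R$ does not fail, its kept columns suffice. Their modes have not decreased, so they satisfy $p'_u\le p_u$.
- Suppose $R$ fails. All its $m$ columns have $p_{\pi(u)}\le p^*$. By induction, the smallest run containing $R$ has $m'$ columns with $p'_{\pi(u)}\le p^*$. Raise the mode of these columns at $u$ to at least $k(R)$. They then satisfy $p'_u\le\varphi_{u,k(R)}(p^*)\le b(R)$.

The repair of a failed test changes modes only at $u$, and adds weight at most $m\rho_{u,k(R)}$.

**Counting tests.** Let $N_{u,k}$ be the number of columns with $g_u(c)\ge k$. We claim that at most $2mN_{u,k}$ tests at $u$ have $k(R)=k$.

Take such a test, and let $c^\circ\in R$ have $p_u(c^\circ)=b(R)$. There are two cases.

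*Case I: $g_u(c^\circ)\ge k$.* Charge $R$ to $c^\circ$, which determines $b(R)$.

*Case II: $g_u(c^\circ)<k$.* Since $b(R)$ is finite, $g_u(c^\circ)\ge1$ and so $k\ge2$. Write $\eta=\eta_{u,k-1}$. The price $b(R)$ is an integer multiple of $\eta_{u,g_u(c^\circ)}$. As rates are powers of two, it is also an integer multiple of $\eta$. The minimality of $k$ gives

$$
p^*\le b(R)<\varphi_{u,k-1}(p^*)=\eta\lceil p^*/\eta\rceil+\eta.
$$

Hence $b(R)=\eta\lceil p^*/\eta\rceil$. Charge $R$ to $c^*$, which together with $k$ determines $b(R)$. By (10), $g_u(c^*)\ge k$.

For a given value of $b(R)$, a column belongs to at most $m$ tests. Each of the $N_{u,k}$ columns is thus charged at most $m$ times in each case. This proves the claim.

**Weight.** We have

$$
W(g')\le(\text{weight of the kept columns})+\sum_u\ \sum_{R\text{ fails at }u}m\rho_{u,k(R)}. \tag{11}
$$

The tests and the values $k(R)$ do not depend on the random choices. By Hoeffding's (1963) inequality, each test fails with probability at most $\exp(-2m^{1/3})$. By (3), $\sum_{u,k}N_{u,k}\rho_{u,k}\le2W(g)$. The right side of (11) therefore has expectation at most

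$$
\Big(\tfrac12+4m^2e^{-2m^{1/3}}\Big)W(g).
$$

There are polynomially many tests, and their conditional failure probabilities are binomial tails. The method of conditional expectations thus finds, in polynomial time, a choice of kept columns that meets this bound.

Finally, let $z=m^{1/3}>16$. Then $8z^6e^{-2z}\le1/z$ and $(1-2/z)^{-1}\le e^{3/z}$. Since $m'\ge\frac m2(1-2/z)$,

$$
\frac{W(g')}{m'}\le\frac{1+1/z}{1-2/z}\cdot\frac{W(g)}m\le e^{4/z}\,\frac{W(g)}m.\qquad\square
$$

**Theorem 6.3.** *Problem (1) has a deterministic polynomial-time $O(\kappa)$-approximation. The implied constant is absolute.*

*Proof.* In each stage, start from the initial assignment with $m=T$. While $m>2^{12}$, apply Lemma 6.2 and replace $m$ by $m'$. Since $m'\le m/2$, the loss factors multiply to at most

$$
\exp\Big(\frac4{16}\sum_{i\ge0}2^{-i/3}\Big)<4.
$$

The final value of $m$ lies between $1$ and $2^{12}$. By Lemma 6.1, the final assignments have total weight at most

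$$
4\cdot2^{12}\cdot\frac{2M\Phi_{\rm ord}}T=\frac{2^{17}}\delta\Phi_{\rm ord}.
$$

Define a guide by giving $(u,t)$ the largest mode that any column of period $t$ has at $u$. This does not increase the weight.

Suppose $\mu_{j,i}(J)\ge\delta$. The columns with period in $J$ form a run. By Lemma 6.1 and repeated use of $(*)$, one of them has final price at most $4L_{j,i}/\delta$ at the last facility of $\sigma_i$. By (9), its period satisfies (6) with $\gamma=4$.

Since $1/\delta\le8\kappa$, Propositions 3.3 and 4.2 bound the cost of the resulting plan by

$$
\frac{2^{19}}\delta(\Phi_{\rm ord}+\Phi_{\rm st}+\Lambda)\le2^{26}\kappa\,Z^*.\qquad\square
$$

## 7 Extension to Trees Where Every Facility Holds Stock

With linear holding costs, many stocking facilities can be treated as cross-docks. Suppose every facility $v$ has all holding arcs, with a time-invariant unit rate $h_v>0$, and there are no backlog arcs. Call a non-root facility $v$ an *ascent* if $\lfloor\log_2h_v\rfloor>\lfloor\log_2h_{\pi(v)}\rfloor$. Let $A$ be the largest number of ascents on a root path.

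**Corollary 7.1.** *Under these assumptions, problem (1) has a polynomial-time $O(A+1)$-approximation. For trees of any depth, the ratio is:*

*i) constant, if holding rates never increase downstream except possibly at the leaves;*

*ii) $O(1+\log(h_{\max}/h_{\min}))$, if holding rates never decrease downstream.*

*Proof.* Round the rates down to powers of two, losing a factor of at most two. Then build a new instance as follows. Make each facility $v$ a cross-dock, and give it a new child $v^+$ with zero order cost and the holding rate of $v$. Move the demands of $v$ to $v^+$. Reattach below $v^+$ those children of $v$ that are ascents.

The new instance has $\kappa\le A+1$. Merging each $v^+$ with $v$ turns any of its plans into a plan of the rounded instance, at the same cost.

Conversely, take an arborescence plan of the rounded instance from Lemma 3.2. Each order in it is drawn from a single order of the parent. Process the facilities from the root down. At each non-root facility $v$ that is not an ascent, move every order back to the period of the parent order it is drawn from.

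This shifts waiting time from $\pi(v)$ to $v$, whose rounded rate is no larger. Each order of a child of $v$ is still drawn from a single order of $v$ placed no later. Orders that now share a period cost no more, by subadditivity.

Afterwards, goods wait at a facility only if they are bound for its own demand or for a child that is an ascent. The plan is therefore feasible for the new instance, whose optimum is at most $2Z^*$. Apply Theorem 6.3. In case i), $A\le1$, and in case ii), $A\le1+\log_2(h_{\max}/h_{\min})$. $\square$

## 8 Hardness

### 8.1 The OWMR Problem

Nonner and Souza (2009) prove APX-hardness for joint replenishment with deadlines. We show that truck capacities alone have the same effect, so Corollary 5.2 cannot be improved to an approximation scheme unless P = NP.

**Theorem 8.1.** *The OWMR problem is APX-hard with fixed batch order costs, a common batch capacity, and linear time-invariant holding costs.*

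*Proof.* We reduce from vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann 2000). Number the vertices $1,\dots,\nu$, and set $T=\nu+1$ and $\epsilon=1/(600\nu^3)$.

The warehouse has order cost $\lceil q\rceil$ and holding rate $40\nu/\epsilon$. Each retailer has order cost $2\lceil q\rceil$ and holding rate $200\nu$. The retailers are as follows.

- Each edge $\{u,v\}$ has a retailer with demand $1-\epsilon$ in periods $u$ and $v$, and demand $\epsilon$ in period $T$.
- Each vertex $u$ has two retailers, with demands $\frac12$ and $\frac12+3\epsilon$ in period $u$.

Total demand in each period $u\le\nu$ is exactly $4$. A retailer's *main periods* are those in which its demand is at least $\frac12$. There are $5\nu$ main periods over all retailers.

Given a cover of size $\beta$, ship each large demand in its own period. Add each edge's $\epsilon$ to its shipment at an endpoint in the cover. The retailers pay $10\nu$ for orders, the warehouse pays at most $4\nu+\beta$, and holding costs at most $\frac12$. The total is at most $14\nu+\beta+\frac12\le16\nu$.

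Conversely, consider a plan of cost at most $16\nu$. Its total retailer inventory is at most $0.08$, and its total warehouse inventory is at most $0.4\epsilon$. So each retailer orders in each of its main periods, and the warehouse orders at least four batches in each period $u\le\nu$.

Call a retailer *regular* if it uses one batch in each main period and no other batches. Let $U$ contain each $u\le\nu$ in which the warehouse orders five or more batches, together with the main periods of all irregular retailers. An irregular retailer pays at least $2$ extra and has at most two main periods. Hence the plan costs at least $14\nu+|U|$.

Suppose an edge has no endpoint in $U$. Its retailer is regular and receives $2-\epsilon$ in two batches, so it receives at least $1-\epsilon/2$ at some endpoint $u$. The other four retailers with main period $u$ are also regular. Each receives at least its period-$u$ demand in period $u$; for an edge retailer, this is because its other batch carries at most $1$. The warehouse thus ships at least $4+\epsilon/2$ in period $u$, but has at most $4+0.4\epsilon$ available. This contradiction shows that $U$ is a cover.

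The minimum cover size $\beta^*$ is at least $\nu/2$. A $(1+\xi)$-approximate plan, which we may assume costs at most $16\nu$, therefore yields a cover of size at most $(1+32\xi)\beta^*+\frac12$. $\square$

### 8.2 The Long-Haul Problem

In LHP, several items with linear holding rates are ordered at one facility, without backlogs and with zero initial and final inventory. Ordering a total quantity $q$ in a period costs

$$
C(q)=\lfloor q/Q\rfloor c(Q)+c(q-Q\lfloor q/Q\rfloor),
$$

where $c$ is concave and non-decreasing on $[0,Q]$ with $c(0)=0$. The case of fixed batch costs is polynomial (Anily et al. 2009).

**Theorem 8.2.** *LHP is NP-hard with two items and piecewise linear $c$, when the number of slopes is part of the input.*

*Proof.* We reduce from subset sum (Karp 1972), with positive integers $s_1,\dots,s_\nu$ and target $s$. Let $L=2(s+\sum_is_i)$ and $T=3\nu$. Define

$$
x_{3i-2}=2\cdot7^{i-1}L,\qquad x_{3i-1}=3\cdot7^{i-1}L,\qquad x_{3i}=5\cdot7^{i-1}L+s_i,
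$$

and $X=s+5L\sum_{i=1}^\nu7^{i-1}$.

Suppose a subset of the $x_t$ sums to $X$. Reducing modulo $L$ shows that its $s_i$ terms sum to $s$. Conversely, any solution of the subset sum instance gives such a subset: take $x_{3i}$ if $s_i$ is chosen, and take $x_{3i-2}$ and $x_{3i-1}$ otherwise.

*The cost function.* Let $Q=x_T+1$. Let $\chi$ be the piecewise linear function on $[0,Q]$ with $\chi(0)=\chi(x_1/2)=0$ and $\chi(x_t)=tx_t$, with its last piece extended to $Q$. Its slopes are $0$, then $2$, then $t+\lambda_t$ on $[x_t,x_{t+1}]$, where $\lambda_t=x_{t+1}/(x_{t+1}-x_t)$.

As $t$ increases, $\lambda_t$ cycles through the value $3$, the range $[2.2,2.5]$ and the range $[14/9,2)$. Hence $\lambda_{t+1}>\lambda_t-1$, and $\chi$ is convex. It is not linear on $[0,x_t]$, so

$$
\chi(x)<tx\qquad\text{for }0<x<x_t. \tag{12}
$$

Put $c_F=\chi(Q)+2TQ$, and let $c(q)=c_F-\chi(Q-q)$ for $0<q\le Q$. This function is concave and non-decreasing, and every nonempty batch costs at least $2TQ$.

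*The items.* Item 1 has demand $a_t=Q-x_t\ge1$ in period $t$, and holding rate $c_F+2$. Item 2 has demand $X$ in period $T$, and holding rate $1$. Define

$$
\psi_t(w)=C(a_t+w)-C(a_t)-tw.
$$

For $0\le w\le x_t$, we have $\psi_t(w)=t(x_t-w)-\chi(x_t-w)$. For $w>x_t$, we have $\psi_t(w)=C(w-x_t)-t(w-x_t)>0$. By (12), $\psi_t$ is therefore non-negative on $w\ge0$ and vanishes there only at $0$ and $x_t$. For $-a_t\le w<0$, concavity of $c$ gives $\psi_t(w)\ge-c_F|w|$.

Consider any solution. Let $z_t$ be its orders of item 2, let $I_t$ be its inventories of item 1, and put $w_t=z_t+I_t-I_{t-1}$. The total order in period $t$ is $a_t+w_t$. Since $\sum_tt(I_t-I_{t-1})=-\sum_tI_t$ and $\sum_tz_t=X$, the cost equals

$$
\sum_tC(a_t)+TX+\sum_t\psi_t(w_t)+(c_F+1)\sum_tI_t.
$$

Because $w_t\ge-I_{t-1}$, we have $\psi_t(w_t)\ge-c_FI_{t-1}$. The cost is thus at least $\sum_tC(a_t)+TX$. Equality holds exactly when $I\equiv0$ and every $z_t\in\{0,x_t\}$. Such a solution exists if and only if some subset of the $x_t$ sums to $X$. $\square$

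## 9 Conclusions

We have shown that distribution trees with subadditive costs and time-invariant order costs can be approximated within a factor proportional to the number of stocking echelons. For the OWMR problem this gives a constant factor, and no approximation scheme exists unless P = NP. The algorithm does not need to solve the long-haul subproblem, which is itself NP-hard.

We do not know whether any dependence on $\kappa$ is necessary. Removing it would seem to require a version of Lemma 6.2 in which a column can wait at a facility. Our constants also exceed the bounds of Hu et al. (2020) for few slopes or realistic horizons, and reducing them is a natural next step. Finally, Theorem 8.2 proves only weak NP-hardness, and it leaves open LHP with a fixed number of slopes.
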